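# Convergence rates of iterative power-swap schemes for distributed coordination of flexible loads

Claude

*Autonomous unpublished manuscript*

***Abstract*— De Paola, Angeli and Strbac coordinate $N$ flexible loads over $T$ time slots through rounds of power swaps, and prove that the schedules approach the set of Wardrop equilibria. For the same scheme and assumptions, this paper proves that every solution has finite length and converges to a single equilibrium. For fixed $N$ and $T\ge3$, the worst-case number of rounds needed for relative accuracy $\varepsilon$ lies between $(\log 1/\varepsilon)^{T-2}$ and $(\log 1/\varepsilon)^{2T-4}$, up to constant factors. The first order is exact for $N=1$. On a fixed four-slot instance the error after $k$ rounds is $\exp(-\Theta(\sqrt k))$, so convergence need not be finite or even linear. If each device instead selects the swap that maximizes demand gap times shifted power, then $O(T^2\log 1/\varepsilon)$ rounds reduce the excess quadratic cost by a factor $\varepsilon$, for any number of devices and any order of updates. This bound is optimal among non-overshooting schemes that visit each device once per round. It also holds for exact block-coordinate descent, in any order, on the minimum-norm problem over a sum of submodular base polytopes.**

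## I. Introduction

Electric vehicles and other deferrable loads can lower the cost of operating a power system, provided that they do not all move to the same cheap hours. Distributed schemes achieve this by exchanging prices and tentative schedules until demand settles [1], [2]. With millions of devices every round of communication is expensive. It therefore matters how many rounds are needed, and whether this number grows with the population.

This work starts from the game-theoretical scheme of De Paola, Angeli and Strbac [3] (see also [4]). Devices are visited in turn, and each shifts power from one time slot to a cheaper one. The main theorem of [3] states that the distance from the set of Wardrop equilibria tends to zero. It gives no rate, and it does not show that individual schedules converge. The implementation proposed in [3, Remark 2] assumes termination in finitely many steps.

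Rates are known for related methods. Cyclic best response in a billing game with affine prices has error $O(N/\sqrt k)$ [5]. Error bounds give linear convergence of many descent methods, with instance-dependent constants [6]. The closest explicit bounds come from decomposable submodular minimization [7]–[10], which includes the present equilibrium problem. By the results of Ene, Nguyen and Végh [10], alternating projections need $O(NT^2\log1/\varepsilon)$ passes over the devices, while uniformly random block updates need $O(T^2\log1/\varepsilon)$ passes for an error bound in expectation. Random-order bounds do not transfer automatically, since cyclic coordinate descent can in general be slower by a factor quadratic in the number of coordinates [11]. For a single device, linear convergence of swaps chosen by the greedy rule of [12] is covered by [13].

This paper makes two contributions. First, it strengthens the theorem of [3] to convergence to a point at a stretched-exponential rate, and shows that a rate of this type is the true worst case (Theorems 1 and 3). Second, it shows that a greedy choice of the swap gives the bound $O(T^2\log1/\varepsilon)$ deterministically, for every update order and with a single swap per device and round. A matching lower bound holds for non-overshooting schemes with one visit per device and round (Theorems 2 and 4). To my knowledge, no linear rate independent of $N$ was known for cyclic or adversarial orders in this problem, even with exact block minimization. The accelerated random method of [9], [10] needs only $O(T\log1/\varepsilon)$ passes. It uses momentum, lies outside the class studied here, and is not improved upon.

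Several ideas are borrowed. Bounding the decrease of variance through the gaps between sorted values is due to Nedić, Olshevsky, Ozdaglar and Tsitsiklis [14]. Summing small powers of the step sizes is Chazelle's $s$-energy method [15], [16], and sorted partial sums are used to bound total variation in [17]. The flow decomposition in Appendix I follows the approach of [10]. The results on averaging do not apply directly, because power limits can truncate a swap to an arbitrarily small fraction of the demand gap. The main new tool is a modified price vector that stays exactly constant during a round, however many devices move.

Section II gives the model and Section III the equilibrium notion. Section IV presents the schemes and their rates, and Section V the lower bounds. The longer proofs are in the appendices.

## II. Model of the Flexible Loads and of the Market

The model is that of [3], with unit time step. The devices are $\mathcal N=\{1,\dots,N\}$ and the slots are $\mathcal T=\{1,\dots,T\}$, with $T\ge2$. Device $j$ has energy requirement $E_j$, rated power $P_j>0$ and a nonempty availability set $\mathcal A_j\subseteq\mathcal T$. Its feasible profiles form the set

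$$\mathcal U_j:=\Big\{u_j\in\mathbb R^T:\ \sum_t u_{j,t}=E_j,\quad 0\le u_{j,t}\le P_j\mathbb 1_{\mathcal A_j}(t)\Big\}.\tag{1}$$

A schedule $u\in\mathcal U:=\prod_j\mathcal U_j$ produces the demand $D(u):=d+\sum_ju_j$, where $d$ is the inflexible demand. The price in slot $t$ is $\Pi(D_t(u))$. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|u\|_1=\sum_{j,t}|u_{j,t}|$, and scalar functions act on vectors entrywise.

*Assumption 1:* The set $\mathcal U$ is nonempty.

*Assumption 2:* The function $\Pi$ is strictly increasing.

Some results allow more general feasible sets. For a submodular function $f$ on $\mathcal T$ with $f(\varnothing)=0$, the *base polytope* is

$$\{v:\ v(S)\le f(S)\ \ \forall S\subseteq\mathcal T,\quad v(\mathcal T)=f(\mathcal T)\},\qquad v(S):=\sum_{t\in S}v_t.$$

The set (1) corresponds to $f(S)=\min(E_j,P_j|S\cap\mathcal A_j|)$. By the greedy theorem [18], a base $v$ minimizes $\langle p,\cdot\rangle$ if and only if $v(S)=f(S)$ for every sublevel set $S=\{t:p_t\le\lambda\}$. This gives the following order property.

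**(O)** A minimizer of $\langle p,\cdot\rangle$ over $\mathcal U_j$ also minimizes $\langle\psi(p),\cdot\rangle$, for every nondecreasing $\psi$.

## III. Game Formulation and Wardrop Equilibrium

Each device seeks to minimize its bill, taking prices as given.

*Definition 1:* A schedule $u^*\in\mathcal U$ is a Wardrop equilibrium if every $u_j^*$ minimizes $\langle\Pi(D(u^*)),\cdot\rangle$ over $\mathcal U_j$. The set of equilibria is denoted by $\Omega^*$.

The next characterization is standard (compare [3, Theorem 2]).

*Proposition 1:* The equilibria are the minimizers of $\|D(u)\|^2$ over $\mathcal U$. They all have the same demand $D^*$.

*Proof:* The vectors $D$ and $\Pi(D)$ have the same sublevel sets. Hence $u$ is an equilibrium exactly when each $u_j$ minimizes $\langle D(u),\cdot\rangle$. This is the optimality condition of the convex problem, whose objective is strictly convex in $D$. ■

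The Lyapunov function is the excess quadratic cost $V(u):=\frac12\|D(u)\|^2-\frac12\|D^*\|^2$. With $x=D(u)-D^*$, optimality gives $\langle D^*,x\rangle\ge0$, and so

$$\tfrac12\|x\|^2\le V(u)=\langle D(u),x\rangle-\tfrac12\|x\|^2.\tag{2}$$

## IV. Distributed Coordination Schemes

### A. Power Updates as Levelling Moves

For a device $j$ and slots $t^+,t^-\in\mathcal A_j$, define

$$g:=D_{t^-}-D_{t^+},\qquad a:=P_j-u_{j,t^+},\qquad b:=u_{j,t^-},$$

$$\gamma:=g\,a\,b,\qquad \Delta:=\min(a,\,b,\,g_+/2),\tag{3}$$

where $g_+=\max(g,0)$. The corresponding *swap* moves the power $\Delta$, called its *size*, from $t^-$ to $t^+$. It lowers $V$ by $\Delta(g-\Delta)$, which lies between $g\Delta/2$ and $g\Delta$. Let

$$\sigma_j(u):=\max_{t^+,t^-\in\mathcal A_j}g\Delta,\qquad \Phi_\lambda(D):=\sum_t(D_t-\lambda)_+.$$

The next definition makes the absence of overshoot precise.

*Definition 2:* A feasible change of one device's profile is a *levelling move* if, for every $\lambda\in\mathbb R$, the function $\Phi_\lambda$ is nonincreasing along the segment from the old demand to the new one. A *visit* is a finite sequence of levelling moves by one device. A *round* is a finite sequence of visits, in any order, that includes every device.

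Swaps are levelling because $\Delta\le g_+/2$. So is the *valley-filling update*, which minimizes $V$ over $\mathcal U_j$ with the other profiles fixed. Indeed, if $D'$ is the resulting demand, the new profile minimizes $\langle D',\cdot\rangle$. By (O) it also minimizes $\langle\mathbb 1_{\{D'>\lambda\}},\cdot\rangle$. This indicator is a subgradient of $\Phi_\lambda$ at $D'$, so the convex function $\Phi_\lambda$ attains its minimum over the segment at the endpoint $D'$.

*Proposition 2:* Let $G(D):=\sum_{s<t}|D_s-D_t|$. A levelling move from $u$ to $u'$ does not raise $\max_tD_t$, does not lower $\min_tD_t$, and satisfies

$$\|u'-u\|_1\le G(D(u))-G(D(u')).\tag{4}$$

Hence every sequence of levelling moves has finite length and a limit $u^\infty$. If $V\to0$ along the sequence, then $u^\infty\in\Omega^*$ and every term $u$ satisfies

$$\|u-u^\infty\|_1\le\sqrt{2T^3V(u)}.\tag{5}$$

*Proof:* The sum $Z_i$ of the $i$ largest entries of $D$ equals $\min_\lambda(i\lambda+\Phi_\lambda(D))$. It is therefore nonincreasing along the move, while $Z_0=0$ and $Z_T$ are constant. The cases $i=1$ and $i=T-1$ give the claims on the maximum and minimum.

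Next, $G=2\sum_{i<T}Z_i-(T-1)Z_T$. On a subsegment where the ordering of the entries is fixed, the sorted entries are $Z_i-Z_{i-1}$. Their $\ell_1$ displacement is thus at most twice the total decrease of the $Z_i$, which is the decrease of $G$. Summing over subsegments gives (4), since only one device moves.

If $V\to0$, then $V(u^\infty)=0$. By (4),

$$\|u-u^\infty\|_1\le G(D(u))-G(D^*)\le T\|D(u)-D^*\|_1,$$

and (5) follows from (2). ■

The central estimate bounds the remaining error by what happens in one round. Its constants do not involve $N$.

*Proposition 3:* Let a round lead from $u$ to $u'$, and put $\delta:=V(u)-V(u')$.

1) Let $\bar\sigma:=\sum_j\sigma_j$, where each $\sigma_j$ is evaluated at the start of the first visit to $j$. Then

$$V(u)\le T^2(2\delta+\bar\sigma).\tag{6}$$

2) If the last move of every device is a valley-filling update, then

$$V(u')\le T(T-1)\,\delta.\tag{7}$$

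Part 2, like Propositions 1 and 2, holds when the $\mathcal U_j$ are arbitrary base polytopes.

*Proof:* See Appendix I. ■

### B. Convergence Rate of the Original Scheme

In the scheme of [3], each round visits devices $1,\dots,N$ in order. Each device performs one swap that maximizes $\gamma$, with ties broken arbitrarily. This is called the *$\gamma$-scheme* below. Let $u(k)$ be the schedule after $k$ rounds, and define the scales

$$\Lambda:=\max_tD_t(u(0))-\min_tD_t(u(0)),\qquad R:=\max\Big(\Lambda,\ \sum_jP_j\Big).$$

*Theorem 1:* Under Assumptions 1 and 2, every solution of the $\gamma$-scheme has $\ell_1$ length at most $T^2\Lambda/4$ and converges to a single equilibrium $u^\infty$. Moreover, for all $k\ge1$:

1) Whatever the number of devices, $V(u(k))\le2T^3R^2/\sqrt k$.

2) If $T\ge3$, there are constants $C,c>0$, depending only on $N$ and $T$, such that

$$\|u(k)-u^\infty\|_1\le CR\exp\big(-c\,k^{1/m}\big),\qquad m=\begin{cases}T-2&\text{if }N=1,\\2T-4&\text{if }N\ge2.\end{cases}\tag{8}$$

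*Proof:* See Appendix II. ■

Accuracy $\varepsilon R$ is therefore reached in $O((\log1/\varepsilon)^m)$ rounds, with no nondegeneracy assumption. Section V shows that a linear rate is impossible in general. The cause is the factor $ab$ in $\gamma$: it postpones useful swaps near a power limit until other gaps have become extremely small.

### C. A Linear Rate Independent of the Population

The slowdown disappears when $\gamma$ is replaced by $g\Delta$ as the selection index. The swap size (3) is unchanged.

*Theorem 2:* Under Assumptions 1 and 2, consider any sequence of rounds, with orders that may vary and may depend on the state. Suppose that one of the following holds.

1) For some fixed $\kappa\in(0,1]$, in every round each device begins its first visit with a swap satisfying $g\Delta\ge\kappa\sigma_j$. In this case let $q:=1-\kappa/(4T^2)$.

2) In every round the last move of each device is a valley-filling update. Here the $\mathcal U_j$ may be arbitrary base polytopes. In this case let $q:=1-1/T^2$.

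Then $u(k)$ converges to a single equilibrium $u^\infty$, and

$$V(u(k))\le q^kV(u(0)),\qquad\|u(k)-u^\infty\|_1\le\tfrac12T^2\Lambda\,q^{k/2}.\tag{9}$$

*Proof:* Levelling moves do not increase $V$, by (12) below. In case 1 the first swap of device $j$ lowers $V$ by at least $\kappa\sigma_j/2$, so $\bar\sigma\le2\delta/\kappa$. Then (6) gives $V(u)\le4T^2\delta/\kappa$, that is, $V(u')\le qV(u)$. In case 2 the same conclusion follows from (7), because $T(T-1)+1\le T^2$.

For the second bound, let $\bar D$ be the mean of the entries of $D(u(0))$, which is also the mean of $D^*$. Then

$$V(u(0))\le\tfrac12\sum_t(D_t(u(0))-\bar D)^2\le T\Lambda^2/8,$$

and (5) completes the proof. ■

### D. Practical Implementation

Case 1 of Theorem 2 uses the communication pattern of [3]. A device receives the current demand profile and returns two slots and one amount. Only its local choice of the slots changes.

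*Remark 1:* For affine prices, maximizing $g\Delta$ amounts to maximizing the device's own saving at the current prices, $(\Pi(D_{t^-})-\Pi(D_{t^+}))\Delta$. More generally, suppose that the difference quotients of $\Pi$ over the initial range of demand lie in $[\pi_1,\pi_2]$, with $\pi_1>0$. Then the swap with the largest saving satisfies case 1 with $\kappa=\pi_1/\pi_2$.

*Remark 2:* The operator can compute $\delta$ from aggregate demand alone. In case 1, the inequality $V\le4T^2\delta/\kappa$ together with (5) gives a stopping test that certifies the total distance of all individual schedules from an equilibrium.

## V. Worst-Case Instances

All availability sets in this section are intervals.

*Theorem 3:* The $\gamma$-scheme satisfies the following lower bounds.

1) For each $T\ge3$ there is $c_T>0$ with the following property. For every $N\ge1$ and every sufficiently small $\varepsilon$, there are an instance and an initial schedule from which every solution needs at least $c_T(\log1/\varepsilon)^{T-2}$ rounds to come within $\ell_1$ distance $\varepsilon R$ of $\Omega^*$.

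2) There is an instance with $N=1$, $T=4$ and a unique equilibrium $u^*$, together with an initial schedule and constants $c_1,c_2>0$, such that every solution satisfies

$$\exp(-c_1\sqrt k)\le\|u(k)-u^*\|_1\le\exp(-c_2\sqrt k)\qquad\text{for all large }k.\tag{10}$$

*Proof:* See Appendix III. ■

Thus the exponent $m$ in (8) is exact for $N=1$, and within a factor two of the best possible for every $N$. Part 2 shows that the finite termination assumed in [3, Remark 2] can fail.

The next result shows that the factor $T^2$ in Theorem 2 is necessary. Quadratic lower bounds on a line are familiar in distributed averaging [19]. The version needed here allows arbitrary levelling moves and changing orders.

*Theorem 4:* For each $T\ge6$ there are an instance with $N=T-1$ and an initial schedule with $V(u(0))>0$ such that every sequence of rounds visiting each device exactly once per round satisfies

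$$V(u(k))\ge(1-35/T^2)^{2k}\,V(u(0)).\tag{11}$$

*Proof:* See Appendix IV. ■

## VI. Conclusions

The scheme of De Paola, Angeli and Strbac always converges to a single equilibrium. For fixed $N$ and $T\ge3$, it needs $(\log1/\varepsilon)^{\Theta(T)}$ rounds in the worst case. Selecting swaps by demand gap times shifted power gives $O(T^2\log1/\varepsilon)$ rounds for every population and every order, which is optimal for levelling schemes with one visit per device and round. Two questions about the original scheme remain open: the exact exponent in (8) for $N\ge2$, and whether the constants in (8) must depend on $N$.

## Appendix I. Proof of Proposition 3

Join the successive demands of the round by segments. Let $W\subset\mathbb R$ be the set of all values taken by any entry of the demand along this path. It is a union of $T$ closed intervals, and $|W|$ denotes its Lebesgue measure.

*The swept set is small:* For any $\lambda_0$ below all entries of $D$,

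$$\int_{\lambda_0}^\infty\Phi_\lambda(D)\,d\lambda=\tfrac12\sum_t(D_t-\lambda_0)^2.\tag{12}$$

Total demand is constant, so $V$ is nonincreasing along the path. Also, the function $h(\lambda):=\Phi_\lambda(D(u))-\Phi_\lambda(D(u'))\ge0$ has integral $\delta$.

By Proposition 2, $W$ lies between the smallest and largest entries of $D(u)$. Let $I=(\lambda_1,\lambda_2)$ be one of the at most $T-1$ intervals between consecutive distinct entries of $D(u)$. Take $\lambda\in W\cap I$, and let $\tilde D$ be a point of the path with an entry equal to $\lambda$. The function

$$\varphi(\xi):=\Phi_\xi(D(u))-\Phi_\xi(\tilde D)$$

satisfies $0\le\varphi\le h$. Its first term is affine on $I$. Hence $\varphi$ is concave on $I$, and its slope drops by at least one at $\lambda$.

Let $\tau$ be the tent function that vanishes at $\lambda_1$ and $\lambda_2$ and whose slope drops by exactly one at $\lambda$. Then $\varphi-\tau$ is concave on $I$ and nonnegative at both ends. Therefore

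$$\int_Ih\ge\int_I\tau=\tfrac12(\lambda-\lambda_1)(\lambda_2-\lambda).$$

Every point of $W\cap I$ is thus within $(2\int_Ih)^{1/2}$ of an endpoint of $I$, so $|W\cap I|^2\le8\int_Ih$. Summing over the intervals with the Cauchy–Schwarz inequality gives

$$|W|^2\le8(T-1)\delta.\tag{13}$$

*A price vector that is constant during the round:* Define

$$\psi(\lambda):=\lambda-|W\cap(-\infty,\lambda]|.$$

This function is nondecreasing, 1-Lipschitz, and constant on each interval contained in $W$. Hence the vector $w:=\psi(D)$ is the same at every point $D$ of the path. The entries of $D-w$ lie in $[0,|W|]$.

For such a point put $x=D-D^*$ and $M:=\frac12\|x\|_1\le\frac12\sqrt T\|x\|$. The entries of $x$ sum to zero, so $\langle D-w,x\rangle\le|W|M$. By (2), the value of $V$ at that point satisfies

$$V\le\langle w,x\rangle+|W|M-\tfrac12\|x\|^2.\tag{14}$$

*Proof of part 2:* Just after its last move, the profile of device $j$ minimizes $\langle D,\cdot\rangle$ for the current demand $D$. By (O), $u_j'$ minimizes $\langle w,\cdot\rangle$ over $\mathcal U_j$. Comparing with an equilibrium and summing over $j$ gives $\langle w,x\rangle\le0$ at $u'$. Then (13) and (14) yield

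$$V(u')\le\tfrac12\sqrt T\,|W|\,\|x\|-\tfrac12\|x\|^2\le T|W|^2/8\le T(T-1)\delta.$$

*Flow decomposition:* From now on $x=D(u)-D^*$. Let $u^*$ be an equilibrium closest to $u$ in the $\ell_1$ norm. Form a directed graph on slots and devices, with flow $(u_{j,t}-u^*_{j,t})_+$ from $t$ to $j$ and flow $(u^*_{j,t}-u_{j,t})_+$ from $j$ to $t$. Flow is conserved at devices, and the net outflow of slot $t$ is $x_t$.

No directed cycle carries positive flow. Otherwise, cancelling a small circulation would move $u^*$ closer to $u$ while preserving feasibility and the demand $D^*$.

The flow is therefore a sum of simple slot-to-slot paths of total weight $M$, each containing at most $T-1$ devices. The throughputs $M_j:=\frac12\|u_j-u_j^*\|_1$ satisfy $M_j\le M$ and $\sum_jM_j\le TM$. Hence

$$\sum_jM_j^2\le TM^2.\tag{15}$$

*Proof of part 1:* Match the positive and negative entries of $u_j-u_j^*$ greedily. This writes it as a sum of at most $T-1$ vectors $f(\mathbb 1_{\{t^-\}}-\mathbb 1_{\{t^+\}})$, where $t^\pm\in\mathcal A_j$ and

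$$0<f\le\min(u_{j,t^-},\,P_j-u_{j,t^+}).$$

The amounts $f$ add up to $M_j$.

Consider a term with $y:=w_{t^-}-w_{t^+}>0$. At the start of the first visit to $j$, its profile is still $u_j$. At that moment the pair $(t^+,t^-)$ has gap $g\ge y$, since $\psi$ is nondecreasing and 1-Lipschitz. Thus $\sigma_j\ge y\min(f,y/2)$, and consequently

$$fy\le\sigma_j+f\sqrt{2\sigma_j}.$$

This inequality is trivial for $y\le0$. Summing over all terms and devices, and using (15),

$$\langle w,x\rangle\le(T-1)\bar\sigma+M\sqrt{2T\bar\sigma}.$$

Substituting this and (13) into (14) gives

$$\begin{aligned}V(u)&\le(T-1)\bar\sigma+\tfrac T2\big(\sqrt{8\delta}+\sqrt{2\bar\sigma}\big)\|x\|-\tfrac12\|x\|^2\\&\le(T-1)\bar\sigma+\tfrac{T^2}8\big(\sqrt{8\delta}+\sqrt{2\bar\sigma}\big)^2\\&\le(T-1)\bar\sigma+2T^2\delta+\tfrac{T^2}2\bar\sigma\ \le\ T^2(2\delta+\bar\sigma).\qquad\blacksquare\end{aligned}$$

## Appendix II. Proof of Theorem 1

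*Little movement implies small error:* Consider the round starting at $u(i)$. Let $\gamma_j\ge0$ and $\Delta_j$ be the index and the size of the swap chosen by device $j$, and put $\ell_i:=\sum_j\Delta_j\le R$. All gaps are at most $R$, by Proposition 2.

Checking the three cases of the minimum in (3) gives $\gamma_j\le2RP_j\Delta_j$. Every pair available to $j$ with $g>0$ satisfies $g\Delta\le g\sqrt{ab}\le\sqrt{R\gamma_j}$. Hence

$$\bar\sigma\le R\sum_j\sqrt{2P_j\Delta_j}\le R\sqrt{2R\ell_i},\qquad\delta\le R\ell_i\le R\sqrt{R\ell_i}.$$

By (6) and the monotonicity of $V$,

$$V(u(k))\le4T^2R^2\min_{i<k}\sqrt{\ell_i/R}.\tag{16}$$

*Convergence and part 1:* By (4), the total length satisfies $2\sum_i\ell_i\le G(D(u(0)))\le T^2\Lambda/4$. So $\min_{i<k}\ell_i\le T^2R/(8k)$, and (16) gives part 1. Proposition 2 then gives convergence to a single equilibrium.

*The energy claim:* From here on, $C$ denotes constants that depend only on $N$ and $T$. Fix $\alpha\in(0,1]$. Put $\nu=1$ if $N=1$, and $\nu=2$ otherwise. List the swaps of positive size in the order in which they occur.

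For $S\subseteq\mathcal T$, call a swap *internal* if both its slots are in $S$, and a *boundary* swap if exactly one is. Let $G_S$ be the sum of $|D_s-D_t|$ over unordered pairs in $S$. For a finite block of consecutive swaps, put

$$B:=(G_S\text{ at the start of the block})^\alpha+\sum_{\text{boundary}}\Delta^\alpha.$$

The claim is that, for every block and every $S$ with $n:=|S|\ge2$,

$$\sum_{\text{internal}}\Delta^\alpha\le C\alpha^{-\nu(n-2)}B.\tag{17}$$

It is proved by induction on $n$. The proof uses the subadditivity of $y\mapsto y^\alpha$ and the inequality $(1-\theta)^\alpha\le1-\alpha\theta$. For finite nonnegative sequences and $\theta\in(0,1)$, these give

$$y_{p+1}\le(1-\theta)y_p+z_p\ \ \forall p\quad\Longrightarrow\quad\sum_py_p^\alpha\le\frac{y_1^\alpha+\sum_pz_p^\alpha}{\alpha\theta}.\tag{18}$$

*Two slots:* For each device with $S\subseteq\mathcal A_j$, let $v_j$ be the larger of the sizes of its two possible swaps within $S$. Initially $v_j\le G_S$. An internal swap by $j$ has size $v_j$ and resets $v_j$ to zero. An internal swap by another device shrinks the gap without reversing it, and so does not increase $v_j$. A boundary swap of size $\Delta$ increases $v_j$ by at most $\Delta$, and all other swaps leave it unchanged.

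Each internal swap of $j$ is therefore no larger than the total size of the boundary swaps since its previous one, with the initial $G_S$ added for the first. This proves (17) with $C=N$.

*Division into phases:* Let $n\ge3$, and set

$$K:=2T^4,\qquad\theta:=\frac1{(2NK+3)T^3}.$$

The block is divided into consecutive phases. At the start of phase $i$, let $\rho_i:=G_S$. Split $S$ into a nonempty upper part $H$ and a nonempty lower part $L$ at the largest gap between its sorted demands. That gap is at least $2\rho_i/T^3$. A swap between $H$ and $L$ is called *crossing*.

The phase ends with its *terminal* swap, which is the first swap of either of the following kinds:

- a crossing swap of size greater than $\theta\rho_i$;
- a boundary swap that brings the total size of the phase's boundary swaps above $\theta\rho_i$.

The last phase may have no terminal swap. Let $\beta_i$ be the total size of the boundary swaps in phase $i$, and let $B_i$ be the quantity $B$ for that phase. Let $X_i$ be the sum of $\Delta^\alpha$ over its crossing swaps.

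An internal swap lowers $G_S$ by at least $2\Delta$, and a boundary swap raises it by at most $(T-1)\Delta$. For either kind of terminal swap it follows that

$$\rho_{i+1}\le(1-\theta)\rho_i+T\beta_i.$$

By (18),

$$\sum_iB_i\le CB/\alpha.\tag{19}$$

*The two parts stay separated:* A phase with $\rho_i=0$ has no internal swap, so assume $\rho_i>0$. Before every swap of the phase,

$$\rho_i/T^3\le D_s-D_t\le2\rho_i\qquad\text{for all }s\in H,\ t\in L.\tag{20}$$

To prove this, define

$$r_j:=\min\Big(\sum_{s\in H\cap\mathcal A_j}u_{j,s},\ \sum_{t\in L\cap\mathcal A_j}(P_j-u_{j,t})\Big)\ge0.$$

A swap by $j$ from $H$ to $L$ lowers $r_j$ by its size. A boundary swap by $j$ raises $r_j$ by at most its size. Swaps that are neither crossing nor boundary leave it unchanged.

Suppose that (20) holds before a nonterminal crossing swap by $j$. This swap goes from $H$ to $L$ and has $\Delta\le\theta\rho_i<g/2$. Hence $\Delta=\min(a,b)$.

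Let $a^*$ be the largest value of $P_j-u_{j,t}$ on $L\cap\mathcal A_j$, and $b^*$ the largest value of $u_{j,s}$ on $H\cap\mathcal A_j$. Both are at least $r_j/T$. Maximality of $\gamma$ and (20) give $ab\ge a^*b^*/(2T^3)$. Since $a\le a^*$ and $b\le b^*$, it follows that

$$r_j/K\le\Delta\le r_j.\tag{21}$$

Now argue by induction along the phase. By (21), a device has $r_j\le K\theta\rho_i$ at its first nonterminal crossing swap. The crossing swaps that precede any given swap of the phase therefore have total size at most $(NK+1)\theta\rho_i$. The preceding boundary swaps have total size at most $\theta\rho_i$.

Swaps within $H$ or within $L$ do not reduce $\min_HD-\max_LD$. This separation has thus fallen by at most $(2NK+3)\theta\rho_i=\rho_i/T^3$. The range of $D$ on $S$ is at most $\rho_i+\theta\rho_i$. This proves (20).

*Energy of the crossing swaps:* Let $y_1,y_2,\dots$ be the values of $r_j$ just before the successive crossing swaps of $j$ in phase $i$. The $p$-th such swap has size at most $y_p$. If the first is nonterminal, then $y_1\le\rho_i$. If the $p$-th is followed by another, then (21) gives

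$$y_{p+1}\le(1-1/K)y_p+z_p,\tag{22}$$

where $z_p$ is the total size of the boundary swaps in between. By (20), every crossing swap, including a terminal one, has size at most $\rho_i$. Applying (18) to each device gives

$$X_i\le CB_i/\alpha.\tag{23}$$

Together with (19), this yields $\sum_iX_i\le CB/\alpha^2$.

For $N=1$, one factor $1/\alpha$ can be saved. Choose $p_0\ge2$ with $(1-1/K)^{p_0-1}\le\theta/2$, and distinguish three kinds of phase.

- A phase with fewer than $p_0$ crossing swaps has $X_i\le p_0\rho_i^\alpha$. By (19), these phases contribute at most $CB/\alpha$.
- The last phase has $\rho_i\le\rho_1+T\sum_l\beta_l$, and so $B_i\le CB$. By (23), it contributes at most $CB/\alpha$.
- Every other phase has $\beta_i>\theta\rho_i/2$. This is clear if it ends with a boundary swap. If it ends with its $p$-th crossing swap, then $p\ge p_0$, and (22) gives $\theta\rho_i<y_p\le\theta\rho_i/2+\beta_i$. The $B_i$ of these phases therefore sum to at most $CB$. By (23), they contribute at most $CB/\alpha$.

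In all cases,

$$\sum_iX_i\le C\alpha^{-\nu}B.\tag{24}$$

*Induction step:* Apply the induction hypothesis to $H$ and to $L$ in each phase, noting that a singleton has no internal swaps. A boundary swap of $H$ or $L$ is either crossing or a boundary swap of $S$. So the quantity $B$ for either part is at most $B_i+X_i$. By (19) and (24),

$$\sum_{\text{internal}}\Delta^\alpha\le\sum_iX_i+C\alpha^{-\nu(n-3)}\sum_i(B_i+X_i)\le C\alpha^{-\nu(n-2)}B.$$

This proves (17).

*Proof of part 2:* Take $S=\mathcal T$, which has no boundary swaps, and note that $m=\nu(T-2)$. By (17) and subadditivity, there is $C_1=C_1(N,T)$ such that

$$k\,\big(\min_{i<k}\ell_i/R\big)^\alpha\le C_1\alpha^{-m}\qquad\text{for all }\alpha\in(0,1].$$

For $k\ge2C_1$, choose $\alpha=(2C_1/k)^{1/m}$. Then $\min_{i<k}\ell_i/R\le2^{-1/\alpha}$, and (8) follows from (16) and (5). For $k<2C_1$, it follows from the length bound after enlarging $C$. ■

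## Appendix III. Proof of Theorem 3

*The instance:* Let $0<\eta\le1/4$ and $\mu_t:=\eta^{2^t}$, so that $\mu_{t+1}=\mu_t^2$. Take a single device with rated power $1$, available in every slot, and drop its index. Put

$$u^*:=(\mu_1,\dots,\mu_{T-1},0),\qquad d_t:=1-u_t^*,\qquad E:=\sum_tu_t^*.$$

With $x:=u-u^*$, the demand is $D_t=1+x_t$. Hence $u^*$ is the unique equilibrium. Start from $x=(-\mu_T/2,0,\dots,0,\mu_T/2)$, so that $R=1$. Each round consists of one swap.

*Only adjacent slots are averaged:* Suppose that

$$x_1\le\dots\le x_T,\qquad|x_t|\le\mu_T/2,\qquad x_T>0.\tag{25}$$

Then $0<u_t\le3\mu_t/2$ for all $t$, and $u_t\ge\mu_t/2$ for $t<T$. Let $\gamma_{i,l}=(x_i-x_l)u_i(1-u_l)$ be the index of the swap from $i$ to $l$. The largest index is positive. For $l\le i-2$,

$$\gamma_{i,l}=\frac{1-u_l}{1-u_{i-1}}\,\gamma_{i,i-1}+\frac{u_i}{u_{i-1}}\,\gamma_{i-1,l}.$$

Write $\mu:=\mu_{i-2}\le1/16$. The two coefficients are positive, and are at most $1-\mu/2+3\mu^2/2$ and $3\mu^2$ respectively. Their sum is less than one, so $\gamma_{i,l}$ is not maximal.

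The chosen swap therefore goes from some slot $t+1$ to slot $t$. Say that *edge $t$ fires*, and write $g_t:=x_{t+1}-x_t$.

The size of this swap is $g_t/2$. Indeed, $g_t/2\le\mu_T/2$, which is at most $1-u_t$, and at most $u_{t+1}$ when $t+1<T$. For the last edge, $\sum_tx_t=0$ and $T\ge3$ give $g_{T-1}\le\frac T{T-1}x_T<2u_T$. The swap thus averages $x_t$ and $x_{t+1}$, and (25) is preserved.

If edge $t$ fires, comparing its index with that of an edge $s<t$ gives

$$g_s\le\frac{4u_{t+1}}{\mu_t}\,g_t\le6\mu_t\,g_t\le\eta\,g_t.\tag{26}$$

*Two properties of the averaging:* Let $\rho_n:=x_n-x_1$ and $y_n:=x_n-\frac1n\sum_{t\le n}x_t$, so that $\rho_n/n\le y_n\le\rho_n$. Let $n\ge3$, and consider a block of steps in which only edges $1,\dots,n-1$ fire.

(a) The quantity $y_n$ changes only when edge $n-1$ fires. It then keeps at least a quarter of its value, because it drops by $g_{n-1}/2$ and $g_{n-1}\le\frac n{n-1}y_n$.

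(b) Just after a firing of edge $n-1$, one has $x_{n-1}=x_n$, and $\rho_{n-1}$ takes some value $\rho>0$. Until the next firing of that edge, $x_n$ is fixed and $x_1$ does not decrease. So $g_{n-1}\le\rho$ just before that next firing.

*Proof of part 1:* Assume $\eta\le1/(16T^2)$ and put $Q:=\log_4(1/(T^2\eta))-1$. Call a block of steps an *$n$-descent* if only edges $1,\dots,n-1$ fire in it, and $\rho_n$ falls from a positive value to at most $T\eta$ times that value.

Every $n$-descent has at least $Q^{n-2}$ steps. This is clear for $n=2$. For $n\ge3$, the final value of $y_n$ is at most $T^2\eta$ times its initial value. By (a), edge $n-1$ fires at least $Q+1$ times. By (b) and (26), the steps strictly between two consecutive firings form an $(n-1)$-descent. There are at least $Q$ such disjoint blocks, which completes the induction.

For $N>1$, add $N-1$ devices of rated power $1/N$, each available in a single slot, and subtract their consumption from $d$. They never move, and $R\le2$.

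Given a small $\varepsilon$, choose $\eta$ so that $\eta\mu_T=\eta^{2^T+1}=2\varepsilon$. Initially $\rho_T=\mu_T$. If $\|u(k)-u^*\|_1\le\varepsilon R$, then $\rho_T\le\eta\mu_T$, so the first $k$ steps form a $T$-descent. Hence $k\ge Q^{T-2}\ge c_T(\log1/\varepsilon)^{T-2}$.

*Proof of part 2:* Fix $T=4$ and $\eta=1/4$. The value $u_4=x_4$ changes only when edge 3 fires. At that moment (26) gives $x_4\le\rho_4\le3g_3$, and also $g_3\le4x_4/3$. Each firing therefore multiplies $x_4$ by a factor in $[1/3,5/6]$.

Consider the steps between the $p$-th and $(p+1)$-th firings of edge 3. There $x_4\le(5/6)^p$. By (b) and the first inequality in (26), $\rho_3$ falls to at most $8(5/6)^p/\mu_3$ times its starting value. By (a) with $n=3$, this takes at least

$$\log_4\big(\mu_3(6/5)^p/24\big)$$

steps, a quantity that grows linearly in $p$.

Edge 3 thus fires $O(\sqrt k)$ times in the first $k$ steps. It follows that

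$$\|u(k)-u^*\|_1\ge x_4\ge\tfrac12\mu_4\,3^{-O(\sqrt k)}.$$

The upper bound in (10) is (8) with $m=2$. ■

## Appendix IV. Proof of Theorem 4

*The instance:* For $j=1,\dots,T-1$, let $\mathcal A_j=\{j,j+1\}$ and $E_j=P_j=2$. Let $d_1=d_T=1$, and $d_t=0$ otherwise. Write $u_{j,j}=1-y_j$ and $u_{j,j+1}=1+y_j$, and set $y_0=y_T=0$. Then

$$D_t=2+y_{t-1}-y_t,\qquad V=\tfrac12\sum_{t=1}^T(y_t-y_{t-1})^2.$$

Start from $y_j=s_j:=\sin(\pi j/T)$, and put $\omega:=1-\cos(\pi/T)\le\pi^2/(2T^2)$. The vector $s$ satisfies $(s_{j-1}+s_{j+1})/2=(1-\omega)s_j$. It is the lowest eigenvector of the Dirichlet Laplacian of the path, so $V\ge\omega\|y\|^2$, with equality at $y=s$.

*Effect of one round:* The function $V$ is nonincreasing along levelling moves. Hence a visit to $j$ moves $y_j$ towards $(y_{j-1}+y_{j+1})/2$ without passing it.

Suppose that $y\ge As$ entrywise at the start of a round, with $A\ge0$. Following the order of the visits, define

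$$z_j:=\omega s_j+\tfrac12\sum_{\substack{i=j\pm1\\ i\text{ visited before }j}}z_i\ \ge0.$$

By induction on this order, $y_j\ge A(s_j-z_j)$ after the visit to $j$.

When the recursion is expanded, a chain of successively earlier neighbours cannot reverse direction, since each device is visited once. Moreover, $s_i\le s_j+|i-j|s_1\le(1+|i-j|)s_j$. Therefore

$$z_j\le\omega\sum_i2^{-|i-j|}s_i\le7\omega s_j\le35s_j/T^2.$$

*Conclusion:* After $k$ rounds, $y\ge(1-35/T^2)^ks\ge0$. Hence

$$V(u(k))\ge\omega(1-35/T^2)^{2k}\|s\|^2=(1-35/T^2)^{2k}V(u(0)).\qquad\blacksquare$$
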